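# On the weak limits of Lipschitz functionals of kernel density estimators in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centred kernel density estimator on $\mathbb R^d$ has no nondegenerate weak limit in a weighted $L^p$ space at any rate slower than $\sqrt n$, because its linear functionals fluctuate too little. We ask whether its Lipschitz functionals fluctuate as little. Let $1<p<\infty$ and $1/p+1/q=1$. We assume that the density and the weight are bounded and overlap, that the kernel is almost everywhere continuous and decays mildly, and that $h\to0$ and $nh^d\to\infty$. If $nh^{d\min(2,q)}\to\infty$, the largest variance of a 1-Lipschitz functional is asymptotically that of a linear one, and the limit laws are exactly the centred 1-Lipschitz images of a Gaussian law. For uniform kernels this condition is also necessary, and we find the exact order of the largest variance. For Schwartz kernels the threshold disappears. If $n^{\gamma-1}\le h^d\le n^{-\gamma}$ for some $\gamma>0$, and the density is bounded below on a suitable compact set, the estimator is within any negative power of $n$ of a Lipschitz function of a Gaussian vector, with asymptotically optimal constant. If moreover the kernel is nonnegative and the density or the weight is uniformly continuous, the estimator has a nondegenerate limit in $L^2$, at rate $\sqrt n$, in Gromov's weak topology.

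**AMS Subject Classifications:** 62G07, 62G20, 60E15, 60F05.

**Keywords:** Kernel density estimator, $L^p$ space, concentration of measure, Gaussian isoperimetry.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ of a random vector $X$ with density $f$ on $\mathbb R^d$. Given a kernel $K$ with integral 1 and a bandwidth $h=h(n)$, put $K_h(u)=h^{-d}K(u/h)$. The kernel estimator of $f$ and its mean are

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_n(x)=\mathbb E\widehat f_n(x).$$

We regard $\widehat f_n$ as a random element of $L^p(\mathbb R^d,\mu)$, with norm $\|\cdot\|_{p,\mu}$, where $\mu$ has a bounded Lebesgue density $w$.

The norm of $\widehat f_n-f_n$ is well understood, see Csörgő and Horváth (1988) and Horváth (1991). The process itself has no useful limit. Extending work of Ruymgaart (1998) and Nishiyama (2011), Stupfler (2014) proved that if $r_n/\sqrt n\to0$, then 0 is the only possible weak limit of $r_n(\widehat f_n-f_n)$ in $L^p(\mathbb R^d,\mu)$. The reason is that integrals of $\widehat f_n-f_n$ against bounded functions are of order $n^{-1/2}$.

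That argument only sees fixed linear statistics. We ask what can be seen through arbitrary Lipschitz statistics, which may depend on $n$. The distance from $\widehat f_n$ to a model, convex or not, is an example. Let $q$ be the conjugate exponent of $p$, let $\mathcal U$ be the unit ball of $L^q(\mathbb R^d,\mu)$, and write $T_H(G)=\int GH\,d\mu$. Let $\mathcal L$ be the set of real 1-Lipschitz functionals on $L^p(\mathbb R^d,\mu)$, and define

$$\sigma_n^2=\sup_{H\in\mathcal U}\operatorname{Var}T_H(\widehat f_n)\ \le\ s_n^2=\sup_{\Phi\in\mathcal L}\operatorname{Var}\Phi(\widehat f_n).$$

The second quantity is the spread constant of Alon, Boppana and Spencer (1998). For a Gaussian random element the two suprema are equal. Are they asymptotically equal for $\widehat f_n$, and which limit laws do Lipschitz statistics have?

For $p=1$, the bounded differences argument of Devroye (1991) gives $s_n=O(n^{-1/2})$. For $p>1$ it only gives $O(n^{-1/2}h^{-d/q})$, which for $p=2$ is the size of the whole error. Sharper concentration inequalities are known for norms (Goldenshluger and Lepski, 2011), but they rely on convexity. Gaussian couplings (Rio, 1994, Cattaneo and Yu, 2024) do apply to all Lipschitz functionals. Their error bounds are no smaller than $1/(nh^d)$, however, so they cannot reach the scale $n^{-1/2}$ when $nh^{2d}\to0$. To our knowledge, the order of $s_n$ has not been determined for any $p>1$.

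The answer turns out to depend on the smoothness of the kernel. Take for instance $p=2$, the usual bandwidth $h=n^{-1/(d+4)}$, a bounded, positive and continuous density, and Lebesgue measure on a ball for $\mu$. With a uniform kernel, $s_n\sim\sigma_n\asymp n^{-1/2}$ if $d\le3$. New limit laws appear at $d=4$, and $s_n\asymp n^{-(d+12)/(4d+16)}\gg n^{-1/2}$ if $d\ge5$. With the Gaussian kernel, $s_n\sim\sigma_n\asymp n^{-1/2}$ in every dimension.

Section 2 contains the main results. Section 3 uses them to obtain a weak limit in the sense of Gromov. Four auxiliary lemmas are proved in the Appendix.

## 2 Main results

Fix $p\in(1,\infty)$. The following hypotheses are in force throughout.

(H1) The functions $f$ and $w$ are bounded, and $\int f\,d\mu>0$.

(H2) The kernel $K$ is continuous almost everywhere, and $|K(x)|\le C(1+\|x\|)^{-d-1}$.

(H3) We have $h\to0$ and $nh^d\to\infty$.

The letters $c$ and $C$ denote positive constants independent of $n$, and inequalities are meant for large $n$. We write $P$ for the law of $X$, $P_n$ for the empirical measure, and $N$ for a standard Gaussian variable. Cubes have sides parallel to the axes. Set

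$$a_n=n^{-1/2}h^{-d(1/2-1/p)_+},\qquad \beta_n=n^{-1}h^{-d/q},\qquad b_n=n^{1/(2p)}\beta_n .$$

Changing one observation moves $\widehat f_n$ by at most $C\beta_n$, and

$$\beta_n/a_n\le (nh^d)^{-1/2}\to0,\qquad b_n/a_n=\big(nh^{d\min(2,q)}\big)^{-1/(2q)}. \tag{1}$$

We start with linear functionals. With $u_H(y)=T_H(K_h(\cdot-y))$, we have $T_H(\widehat f_n)=\int u_H\,dP_n$. If $H$ is bounded with bounded support, then $u_H\to Hw$ in $L^2(\mathbb R^d)$, hence in $L^2(P)$. Therefore

$$\sqrt n\,T_H(\widehat f_n-f_n)\Rightarrow\mathcal N\big(0,\operatorname{Var}[(Hw)(X)]\big), \tag{2}$$

with convergence of variances. By (H1) we may fix such a function $H_0$ with $|H_0|\le1$ and $\tau^2=\operatorname{Var}[(H_0w)(X)]>0$.

**Proposition 1.** *We have $\sigma_n\asymp a_n$. For every 1-Lipschitz $g:\mathbb R\to\mathbb R$ with $\mathbb Eg(N)=0$, there are $\Phi_n\in\mathcal L$ such that*

$$\frac{\Phi_n(\widehat f_n)-\mathbb E\Phi_n(\widehat f_n)}{\sigma_n} \tag{3}$$

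*converges weakly to $g(N)$.*

**Proof of Proposition 1.** Lemma 1 with $J=|K|$ and $\nu=P$ gives $\sigma_n\le Ca_n$. For $p\le2$, the lower bound follows from (2) with $H=H_0$.

For $p>2$, let $x_0$ be a Lebesgue point of both $f$ and $w$ with $f(x_0)w(x_0)>0$. Choose $r$ such that $\int_{\|z\|\le r}K(z-y)\,dz\ge1/2$ whenever $\|y\|\le1$. The function $H=h^{-d/q}\mathbb I_{B(x_0,rh)}$ is bounded in $L^q(\mathbb R^d,\mu)$, and $u_H\ge h^{-d/q}w(x_0)/4$ on $B(x_0,h)$. Hence
$$\mathbb Eu_H(X)^2\ge ch^{d-2d/q}=cna_n^2,\qquad (\mathbb Eu_H(X))^2\le Ch^{2d-2d/q}=o(na_n^2),$$
which gives the lower bound.

Finally, take $H_n\in\mathcal U$ with $\operatorname{Var}T_{H_n}(\widehat f_n)\sim\sigma_n^2$. By (1) and Lindeberg's theorem, $T_{H_n}(\widehat f_n-f_n)/\sigma_n\Rightarrow N$. The functionals $\Phi_n(G)=\sigma_ng(T_{H_n}(G-f_n)/\sigma_n)$ then have the required property, by uniform integrability. ■

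Our question is whether nonlinear statistics can do anything more. We say that **property (G)** holds if $s_n/\sigma_n\to1$ and the subsequential weak limits of (3), over all sequences $\Phi_n\in\mathcal L$, are exactly the laws listed in Proposition 1.

The first theorem bounds $s_n$ for all kernels and shows that the bound is attained. A kernel is called uniform if $K=\mathbb I_\Omega/|\Omega|$ for a bounded set $\Omega$ with negligible boundary.

**Theorem 1.** *We have $s_n\le C(a_n+b_n)$. If $K$ is uniform, then*

$$s_n\asymp a_n+b_n.$$

*In this case there is also a constant $c_0>0$ with the following property. Whenever $|g(s)-g(t)|\le|s-t|^{1/p}$ on $\mathbb R$ and $\mathbb Eg(N)=0$, there are $\Phi_n\in\mathcal L$ such that*
$$b_n^{-1}\big(\Phi_n(\widehat f_n)-\mathbb E\Phi_n(\widehat f_n)\big)\Rightarrow c_0\,g(N).$$

The upper bound uses infimal convolution, a standard tool in concentration of measure (see Gozlan, Roberto and Samson, 2015). The lower bound adapts the classical example of a nonconvex Lipschitz function with fourth-root fluctuations on the discrete cube (Ledoux and Talagrand, 1991, Chapter 1).

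**Proof of Theorem 1.** For a function $F$ of the sample, let $F^{i,z}$ be its value when $X_i$ is replaced by $z$, and put

$$\Gamma(F)=\sum_{i=1}^n\int(F^{i,z}-F)_+^2\,dP(z).$$

The Efron–Stein inequality states that $\operatorname{Var}F\le\mathbb E\Gamma(F)$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Given $\Phi\in\mathcal L$, define

$$\widetilde\Phi(G)=\inf_{\Delta\in L^p(\mathbb R^d,\mu)}\left\{\Phi(G-\Delta)+\frac{\|\Delta\|_{p,\mu}^p}{p\,b_n^{p-1}}\right\}.$$

The penalty has radial derivative at least 1 when $\|\Delta\|_{p,\mu}\ge b_n$. The infimum is therefore unchanged if we require $\|\Delta\|_{p,\mu}\le b_n$. It follows that $\Phi-b_n\le\widetilde\Phi\le\Phi$. Also $\widetilde\Phi\in\mathcal L$.

For each $\delta>0$ there is $C_\delta$ such that, for all real $a$ and $v$,

$$\frac{|a+v|^p-|a|^p}{p}\le\operatorname{sgn}(a)|a|^{p-1}v+\delta|a|^{p-1}|v|+C_\delta|v|^p .$$

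Indeed, by homogeneity it suffices to take $a=1$. Then $|1+v|^p-1-pv$ is $o(|v|)$ near 0 and $O(|v|^p)$ away from 0.

Let $\Delta$ have norm at most $b_n$ and attain the infimum at $G$ up to $\varepsilon$. Then $H=\operatorname{sgn}(\Delta)|\Delta/b_n|^{p-1}$ belongs to $\mathcal U$. Using $\Delta+V$ as a competitor at $G+V$, we get for every $V$

$$\widetilde\Phi(G+V)-\widetilde\Phi(G)\le\varepsilon+T_H(V)+\delta\,T_{|H|}(|V|)+C_\delta b_n^{1-p}\|V\|_{p,\mu}^p .$$

Apply this with $G=\widehat f_n$ and $V=n^{-1}[K_h(\cdot-z)-K_h(\cdot-X_i)]$. The function $H$ depends on neither $i$ nor $z$. Take positive parts, use Minkowski's inequality and let $\varepsilon\to0$. Since $\sqrt n\,\beta_n^p=b_n^p$, the variable $F=\widetilde\Phi(\widehat f_n)$ satisfies

$$\sqrt{\Gamma(F)}\le S_n+\sqrt2\,\delta R_n+C'_\delta b_n, \tag{4}$$

where, with $\bar u_H(y)=\int|K_h(x-y)H(x)|\,d\mu(x)$,

$$S_n^2=\frac1n\sup_{H\in\mathcal U}\iint(u_H(z)-u_H(y))_+^2\,dP(z)\,dP_n(y),\qquad R_n^2=\frac1n\sup_{H\in\mathcal U}\int\bar u_H^2\,d(P+P_n).$$

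These suprema are measurable because $\mathcal U$ is separable. Lemma 2(i) and (4) with $\delta=1$ give $\operatorname{Var}F\le C(a_n+b_n)^2$. As $|F-\Phi(\widehat f_n)|\le b_n$, the upper bound follows.

Now let $K$ be uniform. Then $\widehat f_n$ takes its values in $\vartheta\mathbb Z$, where $\vartheta=(nh^d|\Omega|)^{-1}$. Any two functions $G,G'$ with values in $\vartheta\mathbb Z$ satisfy $|G-G'|^p\ge\vartheta^{p-1}|G-G'|$, so

$$\vartheta^{1/q}|T_{H_0}(G-G')|^{1/p}\le\|G-G'\|_{p,\mu}.$$

Consequently

$$\Phi_n(G)=\vartheta^{1/q}(\tau/\sqrt n)^{1/p}\,g\big(\sqrt n\,T_{H_0}(G-f_n)/\tau\big)$$

is 1-Lipschitz on the set of such functions. McShane's formula extends it from this set to an element of $\mathcal L$. The prefactor equals $c_0b_n$ with $c_0=|\Omega|^{-1/q}\tau^{1/p}$. The stated convergence follows from (2) and uniform integrability. For nonconstant $g$, Fatou's lemma gives $s_n\ge cb_n$. Proposition 1 gives $s_n\ge ca_n$. ■

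When $b_n$ is negligible, the same argument yields the exact constant and all the limit laws.

**Theorem 2.** *If $nh^{d\min(2,q)}\to\infty$, then property (G) holds. If $K$ is uniform, this condition is also necessary for (G).*

**Proof of Theorem 2.** By (1), the condition means that $b_n=o(a_n)$. It implies $nh^d/\log n\to\infty$. Apply Lemma 2 to (4), and let first $n\to\infty$ and then $\delta\to0$. This gives

$$\sup_{\Phi\in\mathcal L}\mathbb E\Big(\sqrt{\Gamma(\widetilde\Phi(\widehat f_n))}-\sigma_n\Big)_+^2=o(\sigma_n^2).$$

The Efron–Stein inequality now shows that $s_n\le(1+o(1))\sigma_n+b_n$, so $s_n\sim\sigma_n$.

For $\Phi_n\in\mathcal L$, let $F_n$ be the variable (3) with $\widetilde\Phi_n$ in place of $\Phi_n$. It differs from (3) by $O(b_n/\sigma_n)=o(1)$, and its increments are $O(\beta_n/\sigma_n)=o(1)$. By Lemma 3, every subsequential limit is a 1-Lipschitz image of $N$. It is centred because the variances are bounded. With Proposition 1, this proves (G).

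Conversely, let $K$ be uniform and suppose that $b_n/\sigma_n\to c\in(0,\infty]$ along a subsequence. If $c=\infty$, Theorem 1 shows that $s_n/\sigma_n$ is unbounded. If $c<\infty$, it shows that some positive multiple $Y$ of $\operatorname{sgn}(N)|N|^{1/p}$ is a subsequential limit of (3). Suppose that $Y$ had the law of $g(N)$ with $g$ 1-Lipschitz. Then $g$ would vanish at some $t_0$, so that
$$\mathbb P(|Y|\le r)\ge\mathbb P(|N-t_0|\le r)\ge c'r$$
for small $r$. But $\mathbb P(|Y|\le r)=O(r^p)$ and $p>1$. ■

The obstruction above comes from counts being integers. We now show that a smooth kernel hides this fact, although $\widehat f_n$ is still a sum of $n$ equal masses. We need two more conditions.

(C1) The kernel $K$ is a Schwartz function, and $n^{\gamma-1}\le h^d\le n^{-\gamma}$ for some $\gamma>0$.

(C2) Either $f$ vanishes outside a cube and is bounded below on it by a positive constant, or $\mu$ has compact support and $f$ is bounded below by a positive constant on a neighbourhood of that support.

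No smoothness of $f$ is required.

**Theorem 3.** *Assume (C1) and (C2), and let $A>0$. There are maps $\Psi_n$ from Euclidean spaces $\mathbb R^{d_n}$ to $L^p(\mathbb R^d,\mu)$, and couplings of the sample with standard Gaussian vectors $N_n\in\mathbb R^{d_n}$, such that*

$$\operatorname{Lip}(\Psi_n)\le(1+o(1))\,\sigma_n\qquad\text{and}\qquad\mathbb E\|\widehat f_n-\Psi_n(N_n)\|_{p,\mu}^2=O(n^{-A}).$$

*In particular, property (G) holds.*

For $A>1$, the Gaussian Poincaré inequality shows that the constant $\sigma_n$ cannot be lowered.

The proof summarises the sample by its counts and moments in small cells. A point on the boundary of two cells may be assigned to either one. This gives directions which change the counts but barely change the estimator, and along them sums over integers can be replaced by integrals. We shall use the following consequence of Poisson summation: for a Schwartz function $\varphi$ on $\mathbb R$ and an integer $r\ge2$,

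$$\Big|\sum_{t\in\mathbb Z}\varphi(t)-\int\varphi\Big|\le\sum_{j\ne0}\frac{\|\varphi^{(r)}\|_1}{(2\pi|j|)^{r}}\le\|\varphi^{(r)}\|_1. \tag{5}$$

Poisson summation is used in a related way for Gaussian measures on lattices by Micciancio and Regev (2007). We also use the contraction theorem of Caffarelli (2000): a probability density $e^{-V}$ with $\nabla^2V\succeq c^{-2}\mathrm{Id}$ is the image of the standard Gaussian law under a $c$-Lipschitz map.

**Proof of Theorem 3.** Fix $B=2A+8$. Constants may depend on $B$.

*Step 1: reduction to a cube.* In the second case of (C2), choose $\varepsilon>0$ such that $f$ is bounded below on the $2\varepsilon$-neighbourhood of the support of $\mu$. Let $Q_0$ be a cube containing this neighbourhood, and let $\mathcal O$ be the $\varepsilon$-neighbourhood. Replace every observation outside $\mathcal O$ by an independent uniform point of $Q_0\setminus\mathcal O$.

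Since $P(\mathcal O)<1$, the new density is bounded above and below on $Q_0$, and it vanishes elsewhere. By (C1), the estimator changes in $L^p(\mathbb R^d,\mu)$ by less than any negative power of $n$, uniformly in the sample. So does $\sigma_n$. We may thus assume that the first case of (C2) holds, with the cube $Q_0$.

*Step 2: counts and moments.* Divide $Q_0$ into cubes $Q_j=x_j+\ell[0,1]^d$, $1\le j\le M$, such that $\lambda:=n\ell^d\asymp n^{\gamma/2}$. Then $M\le n$ and $\ell/h\le Cn^{-\gamma/(2d)}$. Order the cubes so that consecutive ones touch, and pick $z_j\in Q_j\cap Q_{j+1}$.

Choose $k\ge1$ with $(\ell/h)^{k+1}\le Cn^{-B}$, and let $m(t)=(t^\alpha)_{|\alpha|\le k}\in\mathbb R^D$ be the vector of monomials. For $y\in(\mathbb R^D)^M$, we call the coordinates $y_{j,0}$ its counts. For $z\in Q_j$, let $e_j(z)\in(\mathbb R^D)^M$ have $j$th block $m((z-x_j)/\ell)$ and all other blocks zero. Define the linear map

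$$Ly=\frac1n\sum_{j=1}^M\sum_{|\alpha|\le k}y_{j,\alpha}\frac{(-\ell)^{|\alpha|}}{\alpha!}(\partial^\alpha K_h)(\cdot-x_j).$$

We have $\|\partial^\alpha K_h(\cdot-z)\|_{p,\mu}\le Cn\beta_nh^{-|\alpha|}$ and $\beta_n\le1$. With Taylor's formula, this yields

$$\|Ly\|_{p,\mu}\le C\|y\|_1,\qquad\|Le_j(z)-n^{-1}K_h(\cdot-z)\|_{p,\mu}\le Cn^{-B}.$$

Write $e(X_i)=e_j(X_i)$ when $X_i\in Q_j$, which is almost surely unambiguous. Put $\xi=\sum_ie(X_i)$ and $v_j=e_j(z_j)-e_{j+1}(z_j)$. Then

$$\|\widehat f_n-L\xi\|_{p,\mu}\le Cn^{1-B},\qquad\|Lv_j\|_{p,\mu}\le Cn^{-B}. \tag{6}$$

*Step 3: a smooth approximation on the lattice.* If the sample size were Poisson with mean $n$, the blocks of $\xi$ would be independent. Apply Lemma 4 to each block, with $\nu(t)=f(x_j+\ell t)$ and $B'=3B/\gamma$, so that $\lambda^{-B'}\le n^{-B}$. We obtain densities $\rho_j$ on $\mathbb R^D$. Set $\rho=\rho_1\otimes\dots\otimes\rho_M$.

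Let $\widetilde\xi$ be $\xi$ with the noise of Lemma 4 added to the coordinates other than the counts. Let $\Lambda$ be the product of counting measure on $\mathbb Z$ and Lebesgue measure on $\mathbb R^{D-1}$. The fixed sample size is recovered by conditioning on the hyperplane
$$\mathcal H=\Big\{y:\sum_jy_{j,0}=n\Big\},$$
which has probability $\pi_n=e^{-n}n^n/n!\ge cn^{-1/2}$. Summing the errors of the $M$ blocks gives

$$\big\|\pi_n\operatorname{Law}(\widetilde\xi)-\mathbb I_{\mathcal H}\,\rho\,\Lambda^{\otimes M}\big\|_{TV}\le Cn^{1-B}. \tag{7}$$

*Step 4: removing the lattice.* Every $y\in\mathcal H$ has a unique decomposition

$$y=y^*+\sum_{j<M}t_jv_j,\qquad t_j=y_{1,0}+\dots+y_{j,0},$$

in which $y^*$ has counts $(0,\dots,0,n)$. In these coordinates, the restriction of $\Lambda^{\otimes M}$ to $\mathcal H$ is Lebesgue measure in $y^*$ times counting measure in $t\in\mathbb Z^{M-1}$. For $0\le i<M$, let $\rho^{(i)}(y^*)$ be obtained from $\rho$ by integrating $t_1,\dots,t_i$ over $\mathbb R$ and summing the other $t_j$ over $\mathbb Z$.

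For a function $g$ on $\mathbb R\times\mathbb R^{D-1}$, put
$$\bar g(u)=\int|g(u,y')|\,dy',\qquad [g]=\sup_u\sum_{t\in\mathbb Z}\bar g(u+t).$$
Each of $\sup\bar g$, $\int\bar g$ and $\sum_t\bar g(u+t)$ is at most $[g]$. Integrating $|g_1\otimes\dots\otimes g_M|$ in $y^*$ leaves
$$\bar g_1(t_1)\,\bar g_2(t_2-t_1)\cdots\bar g_M(n-t_{M-1}).$$
Bound the last factor by its supremum, and then sum or integrate $t_{M-1},\dots,t_1$ in turn. Whichever choice is made for each $t_j$,

$$\text{the total mass of }|g_1\otimes\dots\otimes g_M|\text{ on }\mathcal H\text{ is at most }\prod_j[g_j]. \tag{8}$$

Write $\partial_0$ for differentiation in the count. For smooth $g$ we have $[g]\le\|g\|_1+\|\partial_0g\|_1$. Lemma 4(b) thus gives $[\partial^a\rho_j]\le C_a\lambda^{-|a|/2}$. Choose $r\ge2$ with $\lambda^{-r/2}\le n^{-B}$. Then (5) gives the finer bound
$$[\rho_j]\le1+\|\partial_0^r\rho_j\|_1\le1+Cn^{-B},$$
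so every product of distinct factors $[\rho_j]$ is bounded.

The vector $v_i$ has bounded entries and involves only two blocks. Hence the directional derivative $\partial_{v_i}^r\rho$ is a combination, with bounded coefficients, of a bounded number of tensor products. In each of them, $\rho_i$ and $\rho_{i+1}$ carry $r$ derivatives in total. Applying (5) in the variable $t_i$, and then (8), we find

$$\|\rho^{(i)}-\rho^{(i-1)}\|_1\le C\lambda^{-r/2}\le Cn^{-B}.$$

It follows that $\|\rho^{(M-1)}-\rho^{(0)}\|_1\le Cn^{1-B}$.

Let $\zeta$ have density proportional to $\rho$ with respect to Lebesgue measure on $\mathcal H$. Then $\zeta^*$ has density proportional to $\rho^{(M-1)}$. By (7), the normalising constant is $\pi_n+O(n^{1-B})\ge cn^{-1/2}$, and the laws of $\widetilde\xi^*$ and $\zeta^*$ are within $Cn^{2-B}$ in total variation. We can therefore couple $\zeta$ with the sample and the noise so that

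$$\mathbb P(\widetilde\xi^*\ne\zeta^*)\le Cn^{2-B}.$$

Lemma 4(a) gives $[\|\cdot\|^4\rho_j]\le C\lambda^4$. By (8), it follows that $\mathbb E\|\zeta\|_1^4\le C\sqrt n(M\lambda)^4\le Cn^5$. On the event $\widetilde\xi^*=\zeta^*$, the vector $\widetilde\xi-\zeta$ is a combination of the $v_j$ with coefficients bounded by $n+\|\zeta\|_1$. On this event, (6) gives

$$\|\widehat f_n-L\zeta\|_{p,\mu}\le Cn^{1-B}(n+\|\zeta\|_1)+C\|\widetilde\xi-\xi\|_1,$$

and $\mathbb E\|\widetilde\xi-\xi\|_1^2\le Cn^{2-2B}$. On the complementary event we use the bound $C(n+\|\zeta\|_1)$ and the Cauchy–Schwarz inequality. Altogether,

$$\mathbb E\|\widehat f_n-L\zeta\|_{p,\mu}^2\le Cn^{4-B/2}=Cn^{-A}. \tag{9}$$

*Step 5: the Lipschitz map.* The matrix $\mathbf C=n\mathbb E[e(X)e(X)^\top]$ is block diagonal, and its blocks are the Poisson covariances of Lemma 4. Thus
$$-\nabla^2\log\rho\succeq(1-\lambda^{-1/3})\,\mathbf C^{-1}.$$
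Let $\mathbf 1$ have counts equal to 1 and all other coordinates zero. Since $\mathbf 1^\top e(X)=1$, we have $\mathbf C\mathbf 1=\mathbb E\xi$ and $\mathbf 1^\top\mathbf C\mathbf 1=n$.

Put $d_n=DM-1$, and choose a linear bijection $W:\mathbb R^{d_n}\to\mathbf 1^\perp$ with $W^\top\mathbf C^{-1}W=\mathrm{Id}$. Then $\mathbf C^{-1/2}W$ is an isometry onto $(\mathbf C^{1/2}\mathbf 1)^\perp$, so

$$WW^\top=\mathbf C-n^{-1}(\mathbb E\xi)(\mathbb E\xi)^\top=\operatorname{Cov}(\xi).$$

Caffarelli's theorem applies to $W^{-1}(\zeta-\mathbb E\xi)$. On an enlarged probability space we may thus write $\zeta=\mathbb E\xi+W\mathcal T(N_n)$, where $\operatorname{Lip}(\mathcal T)\le(1-\lambda^{-1/3})^{-1/2}$. Set $\Psi_n=L(\mathbb E\xi+W\mathcal T(\cdot))$. By duality and (6),

$$\|LW\|_{\mathrm{op}}=\sup_{H\in\mathcal U}\sqrt{\operatorname{Var}T_H(L\xi)}\le\sigma_n+Cn^{1-B}=(1+o(1))\,\sigma_n.$$

Together with (9), this proves the first assertion.

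For (G), take $A=2$, so that the coupling error is $o(\sigma_n)$. By Gaussian isoperimetry (Borell, 1975), a real Lipschitz function of $N_n$ has the law of $g(N)$ for some $g$ with no larger Lipschitz constant. Apply this to $\Phi_n\circ\Psi_n/\sigma_n$. We get $s_n\sim\sigma_n$, and the Arzelà–Ascoli theorem identifies the subsequential limits of (3) as centred 1-Lipschitz images of $N$. Proposition 1 shows that they all occur. ■

**Remark.** For kernels of intermediate smoothness, such as the Epanechnikov kernel, Theorems 1 and 2 give the order of $s_n$ when $b_n=O(a_n)$, and property (G) when $b_n=o(a_n)$. For smaller bandwidths we only obtain an upper bound.

## 3 A weak limit in the sense of Gromov

Property (G) describes real statistics one at a time. Gromov (1999) introduced a notion of convergence which takes all Lipschitz images into account at once. We use it here with $p=2$.

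A metric measure space is a complete separable metric space with a Borel probability measure, identified with the support of that measure. Its *pyramid* is the set of its images under measure-preserving 1-Lipschitz maps. Weak convergence of such spaces means Kuratowski convergence of their pyramids for Gromov's box distance. We need the following facts, for which see Shioya (2016) and Kazukawa and Shioya (2020, Section 2).

- Weak convergence is metrisable, and every sequence has a convergent subsequence. The limit is a box-closed set of spaces, stable under 1-Lipschitz images.
- For two measures on the same space, the box distance and the distance between the pyramids are at most twice the Prokhorov distance.
- Suppose that the spaces have real 1-Lipschitz images for which the largest mass of an interval of any fixed length tends to 0. Then the limit is the set of all metric measure spaces.

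Let $\mathcal G_\sigma$ be the box closure of the union over $k$ of the pyramids of $(\mathbb R^k,\mathcal N(0,\sigma^2\mathrm{Id}))$. It is called the virtual infinite-dimensional Gaussian space of variance $\sigma^2$. Let $\mathcal X_n$ be $L^2(\mathbb R^d,\mu)$ with the law of $Z_n=\sqrt n(\widehat f_n-f_n)$.

**Proposition 2.**

- *Assume (C1) and (C2), that $K\ge0$, and that $f$ or $w$ is uniformly continuous. Then $\mathcal X_n$ converges weakly to $\mathcal G_\sigma$, where $\sigma^2=\operatorname{ess\,sup}fw$.*
- *If $K$ is uniform and $nh^{2d}\to0$, then $\mathcal X_n$ converges weakly to the set of all metric measure spaces.*

**Proof of Proposition 2.** Consider the first statement, and let $\mathcal P$ be a subsequential limit. Jensen's inequality gives $\mathbb Eu_H(X)^2\le\int H^2wf_n\,d\mu$. By uniform continuity, either $f_n-f$ or $wf_n-K_h*(wf)$ tends uniformly to 0. Hence $n\sigma_n^2\le\sigma^2+o(1)$.

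Fix $t>\sigma$. By Theorem 3, the law of $Z_n$ is at vanishing Prokhorov distance from that of a 1-Lipschitz image of $tN_n$. Thus $\mathcal P\subset\mathcal G_t$. Multiplying distances by $\sigma/t$ and letting $t\downarrow\sigma$ gives $\mathcal P\subset\mathcal G_\sigma$.

Now fix $0<t<\sigma$ and $k\ge1$. Choose disjoint bounded sets $A_1,\dots,A_k\subset\{fw\ge t^2\}$ of positive measure. Let $H_j$ vanish outside $A_j$ and take the values $\pm\mu(A_j)^{-1/2}$ on $A_j$, with signs arranged so that $\int H_jf\,d\mu=0$. The $H_j$ are orthonormal in $L^2(\mathbb R^d,\mu)$. The variables $(H_jw)(X)$ are uncorrelated, with standard deviations $\tau_j\ge t$.

The map $G\mapsto(t\,T_{H_j}(G)/\tau_j)_{j\le k}$ is therefore 1-Lipschitz. By (2) and the Cramér–Wold device, the image of $Z_n$ converges to $\mathcal N(0,t^2\mathrm{Id})$, so this Gaussian space belongs to $\mathcal P$. Letting $t\uparrow\sigma$ gives $\mathcal G_\sigma\subset\mathcal P$.

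For the second statement, apply Theorem 1 with $g(t)=\operatorname{sgn}(t)|t|^{1/2}/2$. It provides real 1-Lipschitz images of $Z_n$ which have an atomless limit after division by $\sqrt n\,b_n\to\infty$. The third fact above then applies. ■

Translations are isometries, so Proposition 2 also holds for $\sqrt n(\widehat f_n-f)$, with no condition on the bias.

## Appendix: auxiliary results and their proofs

For a measure $\nu$, let $\kappa(\nu)=h^{-d}\sup_Q\nu(Q)$, where $Q$ runs over the half-open cubes of the grid $h\mathbb Z^d$. Put $\theta=\min(1,2/q)$. The first lemma is a form of Young's inequality.

**Lemma 1.** *Let $0\le J(x)\le C_0(1+\|x\|)^{-d-1}$, let $\nu$ be a measure of mass at most 1, and let $H\in\mathcal U$. Then $U(y)=\int J_h(x-y)|H(x)|\,d\mu(x)$ satisfies*

$$\int U^2\,d\nu\le Cna_n^2\,\|J_h*\nu\|_\infty^\theta\le C'na_n^2\,\kappa(\nu)^\theta,$$

*where the constants depend only on $C_0$, $d$, $p$ and $\|w\|_\infty$.*

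**Proof of Lemma 1.** Hölder's inequality gives $U(y)^q\le C\int J_h(x-y)|H(x)|^q\,d\mu(x)$. Hence $\int U^q\,d\nu\le C\|J_h*\nu\|_\infty$. For $q\ge2$, the first bound follows from Hölder's inequality again. For $q<2$, use $U\le Ch^{-d/q}$ and $h^{-d(2-q)/q}=na_n^2$. The second bound follows by summing the majorant of $J$ over the grid. ■

The second lemma controls the variables $R_n$ and $S_n$ in (4).

**Lemma 2.** *(i) We have $S_n^2\le2R_n^2$ and $\mathbb ER_n^2\le C(a_n+b_n)^2$.*

*(ii) If $nh^d/\log n\to\infty$, then $\mathbb E(S_n-\sigma_n)_+^2=o(a_n^2)$.*

**Proof of Lemma 2.** Let $1/\delta$ be a positive integer, and let $D_\delta=\sup_Q(P_n(Q)-P(Q))_+$ over the half-open cubes of the grid $\delta h\mathbb Z^d$. At most $n$ cubes have probability at least $1/n$. The others can be grouped into at most $n+1$ sets, each of probability at most $2/n$. Bernstein's inequality and a union bound over these cubes and groups give

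$$h^{-d}\,\mathbb ED_\delta\le C(\sqrt{l_n}+l_n),\qquad l_n=\frac{\log n}{nh^d}. \tag{10}$$

(i) The first inequality follows from $|u_H|\le\bar u_H$. Since $\kappa(P_n)\le\|f\|_\infty+h^{-d}D_1$, Lemma 1 and (10) yield $\mathbb ER_n^2\le Ca_n^2(1+l_n)$. If $l_n>1$, then (1) shows that $b_n/a_n$ exceeds a positive power of $n$, while $l_n\le\log n$. The bound follows in both cases.

(ii) Let $\omega(x)$ be the oscillation of $K$ on $x+(-\delta,\delta)^d$. By (H2), $\omega$ satisfies the bound in Lemma 1 uniformly in $\delta$, and $\|\omega\|_1\to0$ as $\delta\to0$. Let $U$ correspond to $J=\omega$. If $y$ and $y'$ lie in the same cube of side $\delta h$, then $|u_H(y)-u_H(y')|\le U(y')$.

Write $P_n=\nu'+\nu$, where on each such cube $Q$ the measure $\nu'$ is proportional to $P_n$ and has mass $\min(P_n(Q),P(Q))$. Averaging over $y'$ in each cube gives

$$\iint(u_H(z)-u_H(y))_+^2\,dP(z)\,d\nu'(y)\le\iint\big[(u_H(z)-u_H(y'))_++U(y')\big]^2dP(z)\,dP(y').$$

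Without the term $U$, the right-hand side equals $\operatorname{Var}u_H(X)\le n\sigma_n^2$. The contribution of $\nu$ to $nS_n^2$ is at most the supremum over $H$ of $2\nu(\mathbb R^d)\int\bar u_H^2\,dP+2\int\bar u_H^2\,d\nu$. By Minkowski's inequality and Lemma 1,

$$S_n\le\sigma_n+Ca_n\big(\|\omega\|_1^\theta+\nu(\mathbb R^d)+\kappa(\nu)^\theta\big)^{1/2},$$

with $C$ independent of $\delta$.

For fixed $\delta$, we have $\kappa(\nu)\le(\delta h)^{-d}D_\delta$, so $\mathbb E\kappa(\nu)\to0$ by (10). For every $r$ we also have $\nu(\mathbb R^d)\le C_r\kappa(\nu)+P_n(\|x\|>r)$, so $\mathbb E\nu(\mathbb R^d)\to0$. It remains to let $n\to\infty$ and then $\delta\to0$. ■

The third lemma is an asymptotic isoperimetric inequality. The functional form and its tensorisation are due to Bobkov (1997). For one-sided gradients, see Bobkov and Götze (1999).

**Lemma 3.** *Let $F_n$ be functions of the sample with $\sup|F_n^{i,z}-F_n|\to0$ and $\mathbb E(\sqrt{\Gamma(F_n)}-1)_+\to0$. If $F_n\Rightarrow Y$ along a subsequence, then $Y$ has the law of $g(N)$ for some 1-Lipschitz function $g$.*

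**Proof of Lemma 3.** Let $F_N$ and $F_Y$ be the distribution functions of $N$ and $Y$. Put $I=F_N'\circ F_N^{-1}$, with $I(0)=I(1)=0$, so that $I''=-1/I$. Fix $\varepsilon\in(0,1/2)$ and $c>1$. We claim that there is $\eta>0$, independent of $n$, such that

$$I(\mathbb EF)\le\mathbb E\sqrt{I(F)^2+c\,\Gamma(F)} \tag{11}$$

whenever $\varepsilon\le F\le1-\varepsilon$ and $|F^{i,z}-F|\le\eta$.

For $n=1$, we have $|F-\mathbb EF|\le\eta$, $\Gamma(F)\le\eta^2$ and $\mathbb E\Gamma(F)=\operatorname{Var}F$. Taylor's formula gives

$$\mathbb EI(F)\ge I(\mathbb EF)-\frac{(1+O(\eta))\operatorname{Var}F}{2I(\mathbb EF)},\qquad\sqrt{I(F)^2+c\,\Gamma(F)}\ge I(F)+\frac{(c-O(\eta))\,\Gamma(F)}{2I(\mathbb EF)}.$$

These imply (11) for small $\eta$.

For the induction step, write $\Gamma=\sum_i\Gamma_i$, let $\mathbb E_n$ integrate out the last observation, and put $G=\mathbb E_nF$. The case $n=1$ gives $I(G)\le\mathbb E_n\sqrt{I(F)^2+c\,\Gamma_n(F)}$. Convexity gives $\sqrt{\Gamma_i(G)}\le\mathbb E_n\sqrt{\Gamma_i(F)}$ for $i<n$. Insert these bounds into (11) for $G$. Convexity of the Euclidean norm then yields (11) for $F$.

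Let $\psi:\mathbb R\to[0,1]$ be smooth, nondecreasing, and constant near $\pm\infty$. Then $\sqrt{\Gamma(\psi(F_n))}\le(\psi'(F_n)+o(1))\sqrt{\Gamma(F_n)}$. Apply (11) to $\varepsilon+(1-2\varepsilon)\psi(F_n)$. Let $n\to\infty$, and then $c\downarrow1$ and $\varepsilon\downarrow0$. We obtain

$$I(\mathbb E\psi(Y))\le\mathbb EI(\psi(Y))+\mathbb E\psi'(Y).$$

Take $\psi(y)=\psi_0((y-t)/r)$, where $\psi_0$ rises from 0 to 1 on $[-1,1]$, and let $r\to0$. At every point $t$ where $F_Y$ is differentiable, this gives $I(F_Y(t))\le F_Y'(t)$. So the nondecreasing function $F_N^{-1}\circ F_Y$ has derivative at least 1 almost everywhere on the interval where it is finite. Its generalised inverse $g=F_Y^{-1}\circ F_N$ is therefore 1-Lipschitz, and $g(N)$ has the law of $Y$. ■

The last lemma is a local Edgeworth expansion (compare Bhattacharya and Rao, 1976), cut off so as to be log-concave. The notation $m$ and $\Lambda$ is that of the proof of Theorem 3.

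**Lemma 4.** *Fix $k\ge1$, $B'\ge1$ and $0<c_1\le c_2$, and let $\nu$ be a function on $[0,1]^d$ with $c_1\le\nu\le c_2$. Let $\eta$ be the sum of $m(t)$ over the points of a Poisson process of intensity $\lambda\nu$. Let $\phi$ be the Gaussian density with the same mean and the same covariance $\lambda\Sigma$ as $\eta$. Obtain $\widetilde\eta$ by adding independent $\mathcal N(0,\lambda^{-2B'})$ variables to the coordinates of $\eta$ other than the count. For large $\lambda$ there is a Schwartz probability density $\rho$ on $\mathbb R^D$ such that, uniformly in $\nu$:*

*(a) $0<\rho\le2\phi$ and $-\nabla^2\log\rho\succeq(1-\lambda^{-1/3})(\lambda\Sigma)^{-1}$;*

*(b) $\|\partial^a\rho\|_1\le C_a\lambda^{-|a|/2}$ for every multi-index $a$;*

*(c) $\|\operatorname{Law}(\widetilde\eta)-\rho\Lambda\|_{TV}\le C\lambda^{-B'}$.*

**Proof of Lemma 4.** The eigenvalues of $\Sigma=\int mm^\top\nu$ are bounded above and below. The characteristic function of $\eta$ is
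$$\varphi(u)=\exp\Big(\lambda\int(e^{i\langle u,m\rangle}-1)\,\nu\Big).$$
On $\Theta=[-\pi,\pi]\times\mathbb R^{D-1}$, the continuous function $u\mapsto\int(1-\cos\langle u,m(t)\rangle)\,dt$ vanishes only at 0, and it is of order $\|u\|^2$ near 0. It tends to 1 at infinity. Indeed, for a real polynomial of degree at most $k$, the oscillatory integral over $[0,1]^d$ is $O(b^{-1/k})$, where $b$ is the largest modulus of a nonconstant coefficient (Carbery, Christ and Wright, 1999). Hence

$$|\varphi(u)|\le\exp\big(-c\lambda\min(1,\|u\|^2)\big),\qquad u\in\Theta.$$

Write $u=(u_0,u')$. By Fourier inversion, the density of $\widetilde\eta$ with respect to $\Lambda$ is

$$\widetilde\rho(y)=(2\pi)^{-D}\int_\Theta e^{-i\langle u,y\rangle}\varphi(u)\exp(-\lambda^{-2B'}\|u'\|^2/2)\,du.$$

Put $s=(\lambda\Sigma)^{1/2}u$ and $z=(\lambda\Sigma)^{-1/2}(y-\mathbb E\eta)$. The region $\|s\|>\log\lambda$ contributes $O(\lambda^{B'D}e^{-c\log^2\lambda})$. On the remaining region, the last factor of the integrand is $1+O(\lambda^{-2B'})$, and

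$$\varphi(u)e^{-i\langle u,\mathbb E\eta\rangle}=e^{-\|s\|^2/2}\exp\Big(\sum_{j\ge3}\frac{\lambda^{1-j/2}}{j!}\int\big(i\langle s,\Sigma^{-1/2}m\rangle\big)^j\nu\Big).$$

The $j$th integral is bounded by $(C\|s\|)^j$. Truncating both this series and the exponential series at a large fixed order leaves an error $O(\lambda^{-2B'}e^{-\|s\|^2/2})$. Inverting the Fourier transform, we obtain uniformly in $y$

$$\widetilde\rho(y)=\phi(y)(1+\mathcal E(z))+O(\lambda^{-2B'-D/2}). \tag{12}$$

Here $\mathcal E$ is a real combination of nonconstant Hermite polynomials of bounded degree, with coefficients $O(\lambda^{-1/2})$.

Let $\chi$ be smooth, compactly supported and equal to 1 on the unit ball. Define

$$\rho(y)=c_\lambda\,\phi(y)\big(1+\chi(z/\log\lambda)\,\mathcal E(z)\big),$$

where $c_\lambda$ is the normalising constant. Since $\mathcal E$ has Gaussian mean zero, $c_\lambda-1$ is smaller than any negative power of $\lambda$. The function $\chi(z/\log\lambda)\mathcal E(z)$ and each of its derivatives in $z$ are $O(\lambda^{-2/5})$. This proves (a) and (b).

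The set $\{\|z\|\le\log\lambda\}$ has $\Lambda$-measure $O(\lambda^{D/2}\log^D\lambda)$. By (12), the integral of $|\widetilde\rho-\rho|$ over it is $O(\lambda^{-B'})$. By (a), its complement has $\rho\Lambda$-mass $O(\lambda^{-B'})$. By (5) and (b), the total mass of $\rho\Lambda$ is $1+O(\lambda^{-B'})$. The complement therefore has $\widetilde\rho\Lambda$-mass $O(\lambda^{-B'})$ as well, which proves (c). ■

## References

Alon, N., Boppana, R., Spencer, J. (1998) An asymptotic isoperimetric inequality, *Geometric and Functional Analysis* **8**: 411–436.

Bhattacharya, R.N., Rao, R.R. (1976) *Normal approximation and asymptotic expansions*, New York: Wiley.

Bobkov, S.G. (1997) An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, *Annals of Probability* **25**: 206–214.

Bobkov, S.G., Götze, F. (1999) Discrete isoperimetric and Poincaré-type inequalities, *Probability Theory and Related Fields* **114**: 245–277.

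Borell, C. (1975) The Brunn–Minkowski inequality in Gauss space, *Inventiones Mathematicae* **30**: 207–216.

Boucheron, S., Lugosi, G., Massart, P. (2013) *Concentration inequalities*, Oxford: Oxford University Press.

Caffarelli, L.A. (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities, *Communications in Mathematical Physics* **214**: 547–563.

Carbery, A., Christ, M., Wright, J. (1999) Multidimensional van der Corput and sublevel set estimates, *Journal of the American Mathematical Society* **12**: 981–1015.

Cattaneo, M.D., Yu, R. (2024) Strong approximations for empirical processes indexed by Lipschitz functions, arXiv:2406.04191.

Csörgő, M., Horváth, L. (1988) Central limit theorems for $L_p$-norms of density estimators, *Probability Theory and Related Fields* **80**: 269–291.

Devroye, L. (1991) Exponential inequalities in nonparametric estimation, in *Nonparametric functional estimation and related topics*, Dordrecht: Kluwer, 31–44.

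Goldenshluger, A., Lepski, O. (2011) Uniform bounds for norms of sums of independent random functions, *Annals of Probability* **39**: 2318–2384.

Gozlan, N., Roberto, C., Samson, P.-M. (2015) From dimension free concentration to the Poincaré inequality, *Calculus of Variations and Partial Differential Equations* **52**: 899–925.

Gromov, M. (1999) *Metric structures for Riemannian and non-Riemannian spaces*, Boston: Birkhäuser.

Horváth, L. (1991) On $L_p$-norms of multivariate density estimators, *Annals of Statistics* **19**: 1933–1949.

Kazukawa, D., Shioya, T. (2020) High-dimensional ellipsoids converge to Gaussian spaces, arXiv:2003.05105.

Ledoux, M., Talagrand, M. (1991) *Probability in Banach spaces*, Berlin: Springer.

Micciancio, D., Regev, O. (2007) Worst-case to average-case reductions based on Gaussian measures, *SIAM Journal on Computing* **37**: 267–302.

Nishiyama, Y. (2011) Impossibility of weak convergence of kernel density estimators to a non-degenerate law in $L_2(\mathbb R^d)$, *Journal of Nonparametric Statistics* **23**: 129–135.

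Rio, E. (1994) Local invariance principles and their application to density estimation, *Probability Theory and Related Fields* **98**: 21–45.

Ruymgaart, F.H. (1998) A note on weak convergence of density estimators in Hilbert spaces, *Statistics* **30**: 331–343.

Shioya, T. (2016) *Metric measure geometry*, Zürich: European Mathematical Society.

Stupfler, G. (2014) On the weak convergence of kernel density estimators in $L^p$ spaces, *Journal of Nonparametric Statistics* **26**: 721–735.
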